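# Open-ended monitoring of cointegrating regressions with optimal detection delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We monitor a cointegrating regression, with endogenous regressors and serially dependent errors, for a change in the slope or a breakdown of cointegration. A single non-randomised rule with critical value $1/\alpha$ has asymptotic false alarm probability exactly $\alpha$ over an infinite horizon. After a break, it stops by the time the accumulated information reaches an explicit logarithmic threshold. In the Gaussian model, no rule invariant to the unknown slope improves on this threshold to first order, except at a vanishing fraction of break dates. The optimal delay remains random in the limit. It is a multiple of $B(1)^{-2}$ for a slope change and of $(\int_0^1B^2)^{-1/2}$ for a breakdown, where $B$ is a Brownian motion. We also find the boundary below which a slope change can never be detected.

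**Keywords:** cointegration, structural change, sequential monitoring, detection delay, recursive residuals.

## 1. Introduction

Consider the regression
$$y_i=\beta'x_i+s_i+\epsilon_i,\qquad x_i=x_{i-1}+u_i,\qquad i\ge1,\tag{1.1}$$
where $x_i$ is a $p$-dimensional $I(1)$ process and $\epsilon_i$ is weakly dependent. The departure $s_i$ is zero during a calibration period of length $m$, and stays zero up to an unknown date $k^*\ge m$. Afterwards it may equal $\Delta'x_i$, so that the slope changes. It may instead be $\sigma$ times an integrated process, so that cointegration breaks down. We want to raise an alarm as soon as possible after $k^*$, while keeping the probability of ever raising a false one at $\alpha$.

This formulation of monitoring goes back to Chu et al. (1996) and Horváth et al. (2004). For cointegrating regressions, Wagner and Wied (2017) and Knorre et al. (2021) obtain null limits and local power over horizons proportional to $m$. The closest work is Trapani and Whitehouse (2020), henceforth TW. Their Theorem 3 shows that a randomised CUSUM controls size and is consistent over horizons polynomial in $m$. Their analysis guarantees a reaction from a time of order $(k^*)^{1+\varepsilon}$ onwards. Dou et al. (2026) treat a different alternative, a change in the coefficient of an AR(1) error with independent sub-Gaussian innovations, under an average run length constraint. With $\beta$ unknown, their delay is optimal up to logarithmic factors, over a horizon of order $m$.

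More is known without integrated regressors. Yu et al. (2023), Kutta and Dörnemann (2025) and Bastian and Kutta (2025) obtain short delays for changes in a mean. Lai (1998), Liang et al. (2023) and Bhattacharyya and Ramdas (2026) prove first-order optimality in models where information grows at a deterministic rate. In (1.1), that rate is random even in the limit.

We strengthen the theorem of TW in three ways.

1. **Size.** The horizon may be infinite, no randomisation is used, and the asymptotic size is exactly $\alpha$.
2. **Delay.** For delays of order $d=o(k^*)$ that are long enough for a Gaussian approximation to apply, the same rule attains
$$\frac{2\omega^2\Lambda}{k^*\Delta'\Omega_{uu}\Delta}\cdot\frac1{B(1)^2}\qquad\text{and}\qquad\frac{\omega\sqrt{2\Lambda}}{\sigma}\Big(\int_0^1B^2\Big)^{-1/2}$$
under the two alternatives. Here $\Omega_{uu}$ is the long-run variance of $u_i$, $\omega^2$ is that of $\epsilon_i$ given $u_i$, and typically $\Lambda\sim\ln(k^*/d)$. We prove matching lower bounds. A fixed slope change is detected after one observation.
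3. **Power.** A slope change of order $\{\ln\ln(k^*/m)\}^{1/2}/k^*$ can be detected, and the constant we attain is the best possible.

TW randomise because they lack a strong approximation for the stochastic integral in the least squares estimator. We avoid that integral by using a piecewise constant instrument. A strong approximation for partial sums then yields one for the recursive residuals. The price is that we need this approximation for $\epsilon_i$ as well as $u_i$; Section 3.3 shows what remains without it. A second difficulty is that a breakdown produces a signal of random shape, which no single window sum captures in full. Our detector therefore multiplies the evidence from consecutive windows, at each dyadic scale.

Several ingredients are borrowed. Recursive residuals are due to Brown et al. (1975), and the endogeneity correction to Phillips and Hansen (1990). Low-frequency instruments remove second-order bias in Phillips (2014) and Hwang and Sun (2018). The detector combines the statistic of Shiryaev (1963), the mixtures of Robbins and Siegmund (1970) and the geometric windows of Lai (1995). Its weights play the role of the scale penalty of Dümbgen and Spokoiny (2001). Waudby-Smith et al. (2024) and Ge and Liu (2026) also transfer Gaussian martingale bounds by strong approximation.

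Section 2 gives the procedure and the main results. Section 3 covers large breaks, small breaks and other specifications, and Section 4 concludes. Lemmas are in Appendix A and proofs in Appendix B.

Limits are taken as $m\to\infty$ unless stated otherwise. We write $\Rightarrow$ for weak convergence, $\|\cdot\|$ for the Euclidean norm, and $B$ for a standard Brownian motion. The constant $C$ may vary between occurrences.

## 2. Theory

### 2.1. Main assumptions

The initial value $x_0$ is observed. Neither $x_0$ nor $(\epsilon_i,u_i)_{i\ge1}$ depends on $m$. The non-random date $k^*$ and the departure $s$ may do so.

**Assumption 1.** (i) There are $\kappa\in(0,1/2)$ and a Brownian motion $W=(W_\epsilon,W_x')'$, with positive definite covariance $\Omega$, such that
$$\zeta(t):=\Big\|\sum_{i\le t}(\epsilon_i,u_i')'-W(t)\Big\|=O_{a.s.}(t^\kappa).$$
(ii) $\zeta(t)=o_{a.s.}(\psi(t))$ for a known function $\psi\ge1$. For large $t$, $\psi(t)$ is non-decreasing and $\psi(t)/\sqrt t$ decreases to zero.

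Part (i) allows serial dependence and endogeneity; see Einmahl (1989) and Karmakar and Wu (2020) for primitive conditions. Part (ii) always holds with $\psi(t)=\sqrt t/\ln t$, but a smaller $\psi$ widens the range of optimality. For i.i.d. innovations, one can take $t^{1/4}$ under four moments, $\ln^2t$ under exponential moments, and $1$ under normality.

Partition $\Omega$ conformably and put
$$\lambda=\Omega_{uu}^{-1}\Omega_{u\epsilon},\qquad\omega^2=\Omega_{\epsilon\epsilon}-\Omega_{\epsilon u}\lambda,\qquad\epsilon_i^+=(\epsilon_i-\lambda'u_i)/\omega.$$

### 2.2. Hypotheses and construction of the procedure

#### 2.2.1. Alternative hypotheses

The null hypothesis is $H_0:s\equiv0$. The leading alternatives specify, for $i>k^*$,
$$H_{A,1}:\ s_i=\Delta'x_i,\qquad\qquad H_{A,2}:\ s_i=\sigma v_{i-k^*},$$
where $\Delta\ne0$ and $\sigma>0$ may depend on $m$.

**Assumption 2.** Under $H_{A,2}$, $\sigma=O(1)$, the law of $v$ does not depend on $m$, $v_0=0$, and $n^{-1/2}v_{\lfloor nr\rfloor}\Rightarrow B(r)$ on compact intervals as $n\to\infty$.

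This is the local alternative of TW, who follow Busetti and Taylor (2004). Since $v$ may depend on $\epsilon$, it also covers an error that turns into a random walk with increments $u_i^\epsilon$, jointly stationary with $\epsilon_i$. In that case take $\sigma v_j=\sum_{l=1}^ju^\epsilon_{k^*+l}+\epsilon_{k^*}-\epsilon_{k^*+j}$.

For any departure, define
$$I(t)=\frac1{2\omega^2}\min_b\sum_{i\le t}(s_i-b'x_i)^2,\qquad\Lambda(k,d)=\ln\Big(1+\frac{k-m}d\Big)+\ln\Big(1+\Big|\ln\frac dm\Big|\Big).$$
In the Gaussian model, $I(t)$ is the conditional Kullback–Leibler distance to the null at time $t$. It is non-decreasing. The two terms of $\Lambda$ are the costs of searching over break dates and over time scales.

Our main theorem applies to every departure that satisfies the following condition.

**Assumption 3.** There are integers $d\to\infty$ and numbers $L\to\infty$ such that:

(i) $\psi(k^*)^2=O(d)$ and $\ln d=O(\ln k^*)$;

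(ii) $L\ge\Lambda(k^*,d)$;

(iii) for each $R$, the functions $r\mapsto(d/L)^{1/2}s_{k^*+\lceil dr\rceil}$ are tight in $L^2[0,R]$.

The procedure uses neither $d$ nor $L$.

#### 2.2.2. The residuals

Let $t_0=0$ and $t_j=\lceil j^{\ln j}\rceil$ for $j\ge1$. Call $(t_{j-1},t_j]$ the $j$th *block*. By time $t$, exactly $J_t=\lfloor e^{\sqrt{\ln t}}\rfloor$ blocks are complete. For $i$ in the $j$th block, the instrument is $\tilde x_i=x_{t_{j-1}}$. For a scalar sequence $f$, set
$$A_t=\sum_{i\le t}\tilde x_ix_i',\qquad\hat b_t(f)=A_t^{-1}\sum_{i\le t}\tilde x_if_i,\qquad r_i(f)=f_i-x_i'\hat b_{i-1}(f).$$
The vector $r_i(u)$ is defined componentwise.

#### 2.2.3. Estimation of $\Omega$

Let $\hat V_j$ be the sum of $(y_i-x_i'\hat b_n(y),u_i')'$ over the $j$th block, and put
$$\hat\Omega_n=\frac1{J_n}\sum_{j\le J_n}\frac{\hat V_j\hat V_j'}{t_j-t_{j-1}}.$$

**Proposition 1.** *Under Assumption 1 and $H_0$, $\hat\Omega_n-\Omega=o_{a.s.}((\ln n)^{-c})$ as $n\to\infty$, for every $c>0$.*

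At time $t$ we compute $\hat\lambda_t$ and $\hat\omega_t$ from $\hat\Omega_{n(t)}$, where $n(t)=\max\{m,J_t\}$. This slow updating keeps post-break observations out of the estimates for any polynomial length of time.

### 2.3. The monitoring scheme

For $m\le a<t$, define
$$S(a,t)=\frac1{\hat\omega_t}\sum_{i=a+1}^t\big(r_i(y)-\hat\lambda_t'r_i(u)\big),\qquad g(a,t)=\psi(t)+\frac{\sqrt{t-a}}{\ln t}.$$
Set $S(a,t)=0$ if a required inverse does not exist.

**Theorem 1.** *Under Assumption 1 and $H_0$, there are i.i.d. $N(0,1)$ variables $w_i$ such that*
$$\sup_{m\le a<t<\infty}\frac{|S(a,t)-\sum_{i=a+1}^tw_i|}{g(a,t)}\to0\quad a.s.$$

The detector uses the function
$$\phi(x,v)=\frac12\int_{\mathbb R}e^{\theta x-\theta^2v/2-|\theta|}\,d\theta$$
and the weights
$$\gamma_n=\frac1{\ln(n+e)}-\frac1{\ln(n+1+e)},\qquad n\ge0.$$
Put $\bar\gamma_0=\gamma_0$, and $\bar\gamma_l=\gamma_{|l|}/2$ for integers $l\neq0$. Both families of weights sum to one. Let $l_m=\lfloor\log_2m\rfloor$.

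**Step 1.** Shrink the window sums: $Q(a,t)=\max\{|S(a,t)|-g(a,t),0\}$.

**Step 2.** For each $l\ge0$, divide the monitoring period into *cells* $(a,a+2^l]$, where $a=m+j2^l$ and $j\ge0$. Put $F_{l,j}(t)=1$ for $t\le a$. For $t>a$, put
$$F_{l,j}(t)=\phi\big(2^{-l/2}Q(a,b),\,2^{-l}(b-a)\big),\qquad b=\min\{t,a+2^l\}.$$

**Step 3.** Compute
$$D(m;t)=\sum_{0\le l\le\ln^2t}\ \sum_{n\ge0}\bar\gamma_{l-l_m}\gamma_n\prod_{j\ge n}F_{l,j}(t).$$

**Step 4.** For a level $\alpha\in(0,1)$, stop at $\hat k_m=\inf\{t>m:D(m;t)\ge1/\alpha\}$.

At each scale, the terms that have started obey the recursion $X_j=(X_{j-1}+\gamma_j)F_{l,j}$, and the remaining weights telescope.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Under $H_0$, for every horizon $T\le\infty$ with $T/m\to\infty$,*
$$P(\hat k_m<T)\to\alpha.$$

*(ii) Under Assumption 3, for all $R\ge1$ and $\varepsilon>0$,*
$$P\big(\ln D(m;t)\ge I(t)-\Lambda(k^*,d)-\varepsilon L\ \text{ for all }k^*<t\le k^*+Rd\big)\to1.$$

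With $L=\Lambda(k^*,d)$, part (ii) says that the rule has stopped by the time $I(t)$ reaches $(1+o(1))\Lambda$, whatever the shape of the departure.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $d\to\infty$ satisfy $\psi(k^*)^2=O(d)$ and $d=o(k^*)$, and write $\Lambda=\Lambda(k^*,d)$. Suppose that*
$$d\sim\frac{2\omega^2\Lambda}{k^*\Delta'\Omega_{uu}\Delta}\ \text{ under }H_{A,1},\qquad d\sim\frac{\omega\sqrt{2\Lambda}}\sigma\ \text{ under }H_{A,2}.$$
*Then, for every $r>0$,*
$$\liminf P(\hat k_m-k^*\le rd)\ge P(\mathcal T\le r),$$
*where $\mathcal T=B(1)^{-2}$ under $H_{A,1}$ and $\mathcal T=(\int_0^1B^2)^{-1/2}$ under $H_{A,2}$.*

We now show that these delays cannot be shortened. A *rule* is a stopping time, which may use $\Omega$ and independent randomisation. It is *invariant* if it is unchanged when every $y_i$ is replaced by $y_i+b'x_i$, for any $b$. Our rule is invariant, as are those of TW and of Wagner and Wied (2017).

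**Assumption 4.** The vectors $(\epsilon_i,u_i')'$ are i.i.d. $N(0,\Omega)$ with $\Omega$ positive definite, $x_0=0$, and $(u,s)$ is independent of $\epsilon^+$.

A rule can be tailored to one break date, so a lower bound must average over dates. Take integers $N\le K_1\le m\le K_2$ with $N\ge1$ and $K_2\ge2K_1$. Let $\nu$ be the probability distribution with $\nu(k)\propto1/(k-m)$ on $K_1\le k-m\le K_2$, and put $d(k)=\lceil(k-m)/N\rceil$. For each $k$, let $P_k$ correspond to an arbitrary departure with $k^*=k$. Let $P_0$ correspond to $H_0$.

**Theorem 3.** *Let Assumption 4 hold, and let $N\ln(K_2/K_1)\to\infty$. For all invariant rules $\tau=\tau_m$, all $R\ge1$ and all $\varepsilon\in(0,1)$,*
$$\sum_k\nu(k)\,P_k\big(k<\tau\le k+Rd(k),\ I(\tau)\le(1-\varepsilon)\Lambda(k,d(k))\big)\to0.$$

**Corollary 2.** *Suppose in addition that the conditions of Corollary 1 hold along every sequence $k^*$ in the support of $\nu$, with $d\asymp d(k^*)$ uniformly. Then*
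$$\sum_k\nu(k)\,P_k\big(0<\tau-k\le(1-\varepsilon)(\hat k_m-k)\big)\to0.$$

Corollary 2 compares the two rules on the same sample. As an example, take $\psi=1$, a fixed $\sigma$, $K_1=m$, $K_2=2m$ and $N=\lfloor m/\sqrt{\ln m}\rfloor$. The optimal delay after a breakdown is then $(\omega/\sigma)\sqrt{2\ln m}\,(\int_0^1B^2)^{-1/2}$.

## 3. Discussion and extensions

### 3.1. Large breaks

Assumption 3 excludes delays much shorter than $\psi(k^*)^2$. The next result gives rates that cover this range too.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put*
$$d=1+\frac{\psi(k^*)}{\|\Delta\|\sqrt{k^*}}+\frac{\ln k^*}{k^*\|\Delta\|^2}\ \text{ under }H_{A,1},\qquad d=\Big(\frac{\psi(k^*)}\sigma\Big)^{2/3}+\frac{\sqrt{\ln k^*}}\sigma\ \text{ under }H_{A,2}.$$
*If $d=o(k^*)$, then $\max\{\hat k_m-k^*,0\}=O_P(d)$. If $d\to1$ under $H_{A,1}$, then $P(\hat k_m\le k^*+1)\to1$.*

The last statement applies to every fixed $\Delta\ne0$, however late the break occurs.

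### 3.2. Power versus shrinking alternatives

A slope change carries only a finite amount of information, because the old slope is never observed again. Choosing $b=\Delta$ shows that
$$I(t)\le I_\infty:=\frac1{2\omega^2}\sum_{i\le k^*}(\Delta'x_i)^2\qquad\text{for all }t.$$
Let $\Lambda_0(k)=\ln(1+\ln(k/m))$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

*(i) Under $H_{A,1}$, if $T/k^*\to\infty$ and $C_m\to\infty$, then*
$$P\big(\hat k_m\ge T,\ I_\infty\ge(1+\varepsilon)\Lambda_0(k^*)+C_m\big)\to0.$$

*(ii) Let Assumption 4 hold, let $K/m\to\infty$, and let $\nu(k)\propto1/k$ on $m\le k\le K$. Let $P_k$ correspond to a slope change $\Delta_k$ at $k$, with $\max_kk^2\|\Delta_k\|^2=O(\Lambda_0(K))$. Put $G_k=\{I_\infty\le(1-\varepsilon)\Lambda_0(k)\}$. Then, for all invariant rules,*
$$\sum_k\nu(k)\big[P_k(\tau<\infty,G_k)-P_0(\tau<\infty,G_k)\big]\to0.$$

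*(iii) Under $H_{A,2}$, let $v$ be independent of $u$. If $d/k^*\to\infty$, $\ln d=O(\ln k^*)$ and $\sigma^2d^2/\Lambda_0(d)\to\infty$, then $P(\hat k_m\le k^*+d)\to1$.*

When $I_\infty$ lies above $\Lambda_0$, our rule detects the change. When it lies below, alarms are on average no more frequent than under the null. If $k^*/m\to\infty$ and $k^{*2}\Delta'\Omega_{uu}\Delta\sim2c\,\omega^2\Lambda_0(k^*)$, the first case has limiting probability $P(c\int_0^1B^2>1)$.

For $k^*=O(m)$, part (i) gives consistency as soon as $m\|\Delta\|\to\infty$. The rates derived in the proof of Theorem 4 of TW lose a power of $m$ relative to this. Part (iii) covers every polynomially small $\sigma$.

### 3.3. Deterministics and weaker assumptions

**Theorem 6.** *(i) Add a constant, or a constant and a trend, to (1.1). Use $z_i=(1,x_i')'$ or $z_i=(1,i,x_i')'$ as the regressor in the procedure, in $I(t)$ and in the definition of invariance. All the preceding results remain true, with the same critical value.*

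*(ii) Replace Assumption 1 by the following conditions: $\|x_t-W_x(t)\|=O_{a.s.}(t^\kappa)$ with $\kappa<1/2$ and $\Omega_{uu}$ positive definite, and $\sum_{i\le t}\epsilon_i=O_{a.s.}(t^{1/2+\varepsilon})$ for every $\varepsilon>0$. Run the procedure with $\hat\lambda_t=0$, $\hat\omega_t=1$ and $\psi(t)=t^{1/2+\eta}$, where $0<\eta<1/2$. Then $P(\hat k_m<\infty)\to0$ under $H_0$, and Theorem 4 holds with this $\psi$.*

The conditions in (ii) follow from Assumptions 1 and 3 of TW, by the maximal inequality of Serfling (1970). Their assumptions on the null model therefore suffice for open-ended, non-randomised monitoring. The delays for fixed breaks are then $O_P((k^*)^\eta)$ under $H_{A,1}$ and $O_P((k^*)^{(1+2\eta)/3})$ under $H_{A,2}$.

## 4. Conclusions

One rule monitors a cointegrating regression indefinitely at exact asymptotic size, and attains the first-order optimal delay against both a slope change and a breakdown.

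The results have three limits. First, the lower bounds concern invariant rules and Gaussian errors, and a rule designed for another known error law may do better. Second, the delay bounds match only when $d\to\infty$ and $\psi(k^*)^2\lesssim d\lesssim k^*-m$. Third, several approximations converge at logarithmic speed, and we have not studied finite-sample performance.

## Appendix A. Technical lemmas

In both appendices the regressor $z_i$ is $x_i$, $(1,x_i')'$ or $(1,i,x_i')'$, and $q$ is its dimension. The vector $\Delta$ is padded with zeros where needed, and we write $k$ for $k^*$.

Let $Z(t)$ be $z_t$ with $W_x(t)$ in place of $x_t$. Put $Z_i=Z(i)$, and $\tilde Z_i=Z(t_{j-1})$ on the $j$th block. Let $\Upsilon_t$ be diagonal, with entries $1$, $t$ and $\sqrt t$ for the constant, the trend and the integrated regressors. Then $r\mapsto\Upsilon_t^{-1}Z(tr)$ has the law of $Z$. Define
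$$M_t=\sum_{i\le t}z_iz_i',\quad\bar M_t=\sum_{i\le t}Z_iZ_i',\quad G(t)=\int_0^tZZ',\quad\langle X\rangle_t=t^{-1}\Upsilon_t^{-1}X\Upsilon_t^{-1}.$$

The symbol $\ell_t$ denotes any quantity that is $O_{a.s.}((\ln t)^c)$ for some $c$. The symbol $\delta_t$ denotes one that is $O_{a.s.}((\ln t)^{-c})$ for all $c$. Thus $\ell_t\delta_t=\delta_t$. Let $\xi_i$ be the unit increments of $(W_\epsilon-\lambda'W_x)/\omega$. They are i.i.d. $N(0,1)$ and independent of $Z$.

We use two facts from Brown et al. (1975). For non-random regressors with $M_n$ invertible, consider
$$\frac{f_i-z_i'M_{i-1}^{-1}\sum_{j<i}z_jf_j}{(1+z_i'M_{i-1}^{-1}z_i)^{1/2}},\qquad i>n.\tag{A.1}$$
Its square is the increase in the residual sum of squares due to observation $i$. If the $f_i$ are i.i.d. $N(0,1)$, so are the variables (A.1).

**Lemma A.1.** *Let Assumption 1(i) hold.*

*(i) Uniformly in $i\le t+1$, $\Upsilon_t^{-1}Z_i=O_{a.s.}(\sqrt{\ln t})$ and $\Upsilon_t^{-1}(z_i-Z_i)=O_{a.s.}(t^{\kappa-1/2})$. Moreover, $\Upsilon_t^{-1}(Z_i-\tilde Z_i)$ and $\Upsilon_t^{-1}(z_i-\tilde z_i)$ are $\delta_t$.*

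*(ii) The matrices $\langle A_t\rangle_t$, $\langle M_t\rangle_t$ and $\langle\bar M_t\rangle_t$ differ by $\delta_t$. Their inverses are $\ell_t$ and differ by $\delta_t$.*

*(iii) As $T\to\infty$, jointly and uniformly on $[0,1]$, $\Upsilon_T^{-1}z_{\lfloor Tr\rfloor}\Rightarrow Z(r)$, and both $\langle M_{\lfloor Tr\rfloor}\rangle_T$ and $\langle A_{\lfloor Tr\rfloor}\rangle_T$ converge weakly to $G(r)$. This matrix is a.s. positive definite for $r>0$.*

*Proof.* Gaussian tail bounds and the Borel–Cantelli lemma give
$$\max_{0\le a<b\le t}\frac{\|W(b)-W(a)\|}{\sqrt{b-a}}=O_{a.s.}(\sqrt{\ln t})\tag{A.2}$$
over integers $a,b$. The same bound holds for the oscillation of $W$ on unit intervals in $[0,t]$. Since $t_j-t_{j-1}\sim2t_j(\ln j)/j$, the blocks meeting $[1,t+1]$ have length $O(t\sqrt{\ln t}/J_t)=t\delta_t$. Together with Assumption 1, this proves (i).

Next we show that $E\|G(1)^{-1}\|^{1/8}<\infty$. Let $\Gamma$ be the $q\times q$ matrix whose columns are the integrals of $Z$ against the first $q$ orthonormal polynomials on $[0,1]$. Bessel's inequality gives $G(1)\succeq\Gamma\Gamma'$.

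The matrix $\Gamma$ is block lower triangular. Its upper diagonal block, if present, is non-random and invertible, and its off-diagonal block is Gaussian. Its lower diagonal block has the law of $\Omega_{uu}^{1/2}\Xi\Sigma^{1/2}$, where $\Xi$ is $p\times p$ with i.i.d. $N(0,1)$ entries. The matrix $\Sigma$ is positive definite because the Brownian covariance kernel is. The norm of each row of $\Xi^{-1}$ is the reciprocal of the distance from a column of $\Xi$ to the span of the others, and this distance is distributed as $|N(0,1)|$. Hence $E\|\Xi^{-1}\|^{1/2}<\infty$. The Cauchy–Schwarz inequality gives $E\|\Gamma^{-1}\|^{1/4}<\infty$, and the claim follows.

By scaling and the Borel–Cantelli lemma, $\|\langle G(t)\rangle_t^{-1}\|=O_{a.s.}(n^{16})$ along $t=2^n$. Since $G$ is increasing, $\langle G(t)\rangle_t^{-1}=\ell_t$ along all $t$. By (i) and the oscillation bound, each matrix in (ii) is within $\delta_t$ of $\langle G(t)\rangle_t$. This proves (ii). Part (iii) follows from (i) and scaling. ∎

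**Lemma A.2.** *Let Assumption 1(i) hold, and let $f_i=c'(\epsilon_i,u_i')'$ for a fixed vector $c$. Then $\max_{i\le t+1}|z_i'\hat b_t(f)|=\ell_tt^{-1/2}$. Furthermore,*
$$z_{t+1}'\hat b_t(\epsilon^+)=Z_{t+1}'\bar M_t^{-1}\sum_{j\le t}Z_j\xi_j+\delta_tt^{-1/2}.$$

*Proof.* Put $f_i^o=c'(W(i)-W(i-1))$. The instrument is constant on blocks, and at most $J_t+1=t^{o(1)}$ blocks meet $[1,t]$. On each of them, truncated at $t$, the sums of $f_i$ and $f_i^o$ differ by $O_{a.s.}(t^\kappa)$, and the latter sum is $\ell_t\sqrt t$. By Lemma A.1(i),
$$t^{-1/2}\Upsilon_t^{-1}\sum_{i\le t}(\tilde z_if_i-\tilde Z_if_i^o)=(J_t+1)\,\ell_t\,t^{\kappa-1/2}=\delta_t.\tag{A.3}$$

Each coordinate of $t^{-1/2}\Upsilon_t^{-1}\sum_{i\le t}\tilde Z_if_i^o$ is a sum of conditionally Gaussian martingale differences. Its total conditional variance is $O_{a.s.}(\ln t)$. The probability that its modulus exceeds $\ln^2t$ while this variance is at most $\ln^2t$ is bounded by $2e^{-(\ln^2t)/2}$, which is summable. So this vector is $\ell_t$, and Lemma A.1 gives the first claim.

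Given $Z$, the vector $t^{-1/2}\Upsilon_t^{-1}\sum_{i\le t}(Z_i-\tilde Z_i)\xi_i$ is centred Gaussian with covariance $\delta_t$. By the Borel–Cantelli lemma, it is itself $\delta_t$. Combining this with (A.3) and Lemma A.1 gives the second claim. ∎

**Lemma A.3.** *For $0<v\le1$, $\phi(x,v)$ is an increasing function of $|x|$, and*
$$\ln\phi(x,v)\ge x^2/2-|x|-1.$$

*Proof.* The first claim follows from $\phi(x,v)=\int_0^\infty\cosh(\theta x)e^{-\theta^2v/2-\theta}d\theta$. For the second, substitute $\theta=x+y$ and apply Jensen's inequality:
$$\phi(x,v)\ge\phi(x,1)\ge e^{x^2/2-|x|}\cdot\frac12\int_{-1}^1e^{-y^2/2-|y|}dy\ge e^{x^2/2-|x|-2/3}.\qquad∎$$

From now on, $\mu_i=r_i(s)$ and $\|f\|_t^2=\sum_{i=k+1}^tf_i^2$. Note that $\mu_i=0$ for $m<i\le k$.

**Lemma A.4.** *Let Assumption 1(i) hold.*

*(i) Uniformly in $t>k$ and in $s$, $\|\mu\|_t^2=2\omega^2I(t)+o_{a.s.}(1)\|s\|_t^2$.*

*(ii) Let Assumption 3 hold and fix an integer $R\ge1$. Given $H\ge1$, let $h$ be the power of two in $(d/(2H),d/H]$. Let $\Pi$ replace a sequence by its averages over the cells of length $h$, and put $\mu^t_i=\mu_i\mathbf 1(i\le t)$. For every $\varepsilon>0$,*
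$$\lim_{H\to\infty}\limsup_mP\Big(\max_{k<t\le k+Rd}\|\mu^t-\Pi\mu^t\|^2>\varepsilon L\Big)=0.$$

*Proof.* (i) Put $c_i=z_i'M_{i-1}^{-1}\sum_{j<i}z_js_j$. By Lemma A.1, uniformly in $j<i$,
$$z_i'A_{i-1}^{-1}\tilde z_j-z_i'M_{i-1}^{-1}z_j=\delta_i/i.$$
Thus $|\mu_i-(s_i-c_i)|\le\delta_ii^{-1/2}\|s\|_i$, and
$$\|\mu-(s-c)\|_t^2\le\|s\|_t^2\sum_{i>k}\delta_i^2/i=o_{a.s.}(1)\|s\|_t^2.\tag{A.4}$$
The first property of (A.1) gives
$$\sum_{i=k+1}^t\frac{(s_i-c_i)^2}{1+z_i'M_{i-1}^{-1}z_i}=2\omega^2I(t)\le\|s\|_t^2.$$
The denominators are $1+\ell_i/i$, so (i) follows.

(ii) With probability arbitrarily close to one, the rescaled departure in Assumption 3(iii) lies in a fixed compact set $\mathcal K\subset L^2[0,R]$. In particular $\|s\|^2_{k+Rd}=O_P(L)$. Fix $\eta\in(0,1)$ and put $k'=k+\lfloor\eta d\rfloor$. Since $1-\Pi$ is a contraction, (A.4) reduces the problem to three sequences.

*The sequence $\mu$ on $(k,\min\{t,k'\}]$.* By (i), its squared norm is eventually at most $2L\sup_{f\in\mathcal K}\int_0^\eta f^2$. The supremum tends to zero with $\eta$.

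*The sequence $s$ on $(k',t]$.* After rescaling, it lies in the compact set $\{f\mathbf 1_{(a,b]}:f\in\mathcal K,\ 0\le a\le b\le R\}$, and $\Pi$ averages over intervals of length at most $1/H$. These averaging operators are contractions that converge strongly to the identity as $H\to\infty$. They therefore converge uniformly on compact sets.

*The sequence $c$ on $(k',t]$.* Put $T=k+Rd$ and $i=k+\lceil dr\rceil$ with $r\in[\eta,R]$. Then $i/T\ge\eta/R$ and
$$\Big(\frac dL\Big)^{1/2}c_i=\frac dT\,(\Upsilon_T^{-1}z_i)'\ \langle M_{i-1}\rangle_T^{-1}\ \frac1{\sqrt{dL}}\sum_{j<i}\Upsilon_T^{-1}z_js_j .$$
Here $d/T\le1$. The three random factors are $O_P(1)$ uniformly in $r$, and are asymptotically equicontinuous in probability. For the first two this follows from Lemma A.1(iii). For the third, the Cauchy–Schwarz inequality bounds the increments by $O_P(1)(|r-r'|+1/d)^{1/2}$. Hence the cells contained in $(k',t]$ contribute an arbitrarily small multiple of $L$ when $H$ is large. At most two other cells meet $(k',t]$, and they contribute $O_P(1)L/H$.

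Let $m\to\infty$, then $H\to\infty$, then $\eta\to0$. ∎

*Proof of Proposition 1.* Put $V_j=W(t_j)-W(t_{j-1})$. The matrices $V_jV_j'/(t_j-t_{j-1})$ are i.i.d., so the average of the first $J_n$ is $\Omega+O_{a.s.}(J_n^{-1/3})$. By Assumption 1, the Cauchy–Schwarz inequality and Lemma A.2, almost surely
$$\sum_{j\le J_n}\frac{\|\hat V_j-V_j\|^2}{t_j-t_{j-1}}\le O(1)\sum_{j\ge1}\frac{t_j^{2\kappa}}{t_j-t_{j-1}}+2\sum_{i\le n}(z_i'\hat b_n(\epsilon))^2=\ell_n.$$
The series converges because $2\kappa<1$ and $t_j$ grows faster than any power of $j$. Another application of the Cauchy–Schwarz inequality gives $\hat\Omega_n-\Omega=O_{a.s.}(J_n^{-1/3})+\ell_nJ_n^{-1/2}=\delta_n$. ∎

## Appendix B. Proofs

*Proof of Theorem 1.* The matrix $\bar M_q$ is a.s. invertible, since $(W_x(1),\dots,W_x(q))$ has a density. For $i>q$, define $w_i$ by (A.1), with regressors $Z_i$ and $f=\xi$. Conditioning on $Z$ shows that the $w_i$ are i.i.d. $N(0,1)$.

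The denominator in (A.1) is $1+\ell_i/i$, and $w_i=\ell_i$. Lemma A.2 therefore gives
$$r_i(\epsilon^+)-w_i=\epsilon_i^+-\xi_i+\delta_ii^{-1/2},\qquad r_i(u)=u_i+\ell_ii^{-1/2}.$$
For every real $c$ and $2\le a<t$,
$$\sum_{i=a+1}^ti^{-1/2}(\ln i)^c\le C\sqrt{t-a}\,(\ln t)^c,$$
as one sees by treating $a\ge t/2$ and $a<t/2$ separately. Using Assumption 1(ii) and (A.2), we obtain, a.s. and uniformly in $m\le a<t$,
$$\sum_{i=a+1}^t(r_i(\epsilon^+)-w_i)=o(\psi(t))+\delta_t\sqrt{t-a},\qquad\sum_{i=a+1}^tr_i(u)=o(\psi(t))+\ell_t\sqrt{t-a}.$$
As in (A.2), we also have $\sum_{i=a+1}^tw_i=\ell_t\sqrt{t-a}$.

Under $H_0$, $r_i(y)=\omega r_i(\epsilon^+)+\lambda'r_i(u)$. Hence, with all sums over $(a,t]$,
$$S(a,t)-\sum w_i=\frac\omega{\hat\omega_t}\sum(r_i(\epsilon^+)-w_i)+\Big(\frac\omega{\hat\omega_t}-1\Big)\sum w_i+\frac{(\lambda-\hat\lambda_t)'}{\hat\omega_t}\sum r_i(u).$$
Since $\ln n(t)\ge\ln J_t\sim\sqrt{\ln t}$, Proposition 1 shows that $\hat\omega_t-\omega$ and $\hat\lambda_t-\lambda$ are $\delta_t$, uniformly in $m\le t$. The right-hand side is thus $o(\psi(t))+\delta_t\sqrt{t-a}=o(g(a,t))$. ∎

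*Proof of Theorem 2(i).* We first construct the limit. For $l\in\mathbb Z$ and $j\ge0$, put $a=j2^l$ and $b=\min\{r,a+2^l\}$. Define $F^o_{l,j}(r)=1$ for $r\le a$, and otherwise
$$F^o_{l,j}(r)=\phi\big(2^{-l/2}(B(b)-B(a)),\,2^{-l}(b-a)\big).$$
Each factor is a mixture of exponential martingales. It is continuous, including at $r=a$, by dominated convergence. So $Y_{l,n}=\prod_{j\ge n}F^o_{l,j}$ is a positive continuous martingale starting at one.

At cell endpoints, $\ln Y_{l,n}$ is a random walk whose drift is negative by Jensen's inequality. The a.s. limit of $Y_{l,n}$ is therefore zero. For a finite set $\mathcal J$ of pairs $(l,n)$, let $Y_{\mathcal J}=\sum_{\mathcal J}\bar\gamma_l\gamma_nY_{l,n}$. Optional stopping gives
$$P\big(\sup_rY_{\mathcal J}(r)\ge x\big)=Y_{\mathcal J}(0)/x,\qquad x>1.\tag{B.1}$$
By monotone convergence, the sum $Y$ over all pairs satisfies $P(\sup Y\ge x)\le1/x$.

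Put $h_m=2^{l_m}$. Enlarging the probability space, choose for each $m$ a Brownian motion with $B(i/h_m)=h_m^{-1/2}\sum_{j=m+1}^{m+i}w_j$. By Theorem 1, with probability tending to one,
$$\Big|\sum_{i=a+1}^tw_i\Big|-2g(a,t)\le Q(a,t)\le\Big|\sum_{i=a+1}^tw_i\Big|\qquad\text{for all }m\le a<t.\tag{B.2}$$
On this event, Lemma A.3 gives $D(m;t)\le Y((t-m)/h_m)$ for all $t$. Thus $\limsup P(\hat k_m<\infty)\le\alpha$.

Conversely, fix $\varepsilon>0$. By (B.1) and continuity, there are a finite $\mathcal J$ and a finite set $\mathcal R$ of positive dyadic rationals such that
$$P\big(\max_{r\in\mathcal R}Y_{\mathcal J}(r)>1/\alpha\big)\ge\alpha-\varepsilon.$$
For large $m$, the times $m+rh_m$ with $r\in\mathcal R$ are integers below $T$. At these times, keep only the terms of $D$ indexed by $(l_m+l,n)$ with $(l,n)\in\mathcal J$. They involve a fixed finite number of windows, on which $g/\sqrt{h_m}\to0$. By (B.2) and the continuity of $\phi$, the retained sum is $Y_{\mathcal J}(r)+o_P(1)$. Hence $\liminf P(\hat k_m<T)\ge\alpha-\varepsilon$. ∎

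*Proof of Theorem 2(ii).* We may take $R$ to be an integer. By Assumption 3(i), for large $m$ we have $n(b)\le k$ for all $b\le k+Rd$. So $\hat\lambda_b$ and $\hat\omega_b$ take the values they would have under $H_0$, and $S(a,b)$ is its null value plus $\hat\omega_b^{-1}\sum_{i=a+1}^b\mu_i$. By Theorem 1, with probability tending to one, for all $m\le a<b\le k+Rd$,
$$Q(a,b)\ge\frac1{\hat\omega_b}\Big|\sum_{i=a+1}^b\mu_i\Big|-\Big|\sum_{i=a+1}^bw_i\Big|-2g(a,b).\tag{B.3}$$

Fix $H$ and take $h=2^l$ as in Lemma A.4(ii). Then $0\le l\le\ln^2k$ for large $m$. The cell containing $k+1$ has index $n=\lfloor(k-m)/h\rfloor$. With constants depending on $H$,
$$1+n\le C\big(1+(k-m)/d\big),\qquad1+|l-l_m|\le C\big(1+|\ln(d/m)|\big).$$
Since $1/\gamma_n\le(n+1+e)\ln^2(n+1+e)$ and $\Lambda(k,d)\le L$, it follows that
$$\ln(\bar\gamma_{l-l_m}\gamma_n)\ge-\Lambda(k,d)-o(L).\tag{B.4}$$

At most $2RH+2$ cells meet $(k,k+Rd]$. On these cells the partial sums of the $w_i$ are uniformly $O_P(\sqrt h)$. Also $g=O(\sqrt h)$, because
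$$\psi(k+Rd)^2\le(1+R)\,\psi(\max\{k,d\})^2=O(d).$$
Let $U_j(t)$ be $h^{-1/2}$ times the absolute sum of $\mu^t$ over cell $j$. Then $\sum_jU_j(t)^2=\|\Pi\mu^t\|^2=O_P(L)$. By (B.3), Lemma A.3 and the consistency of $\hat\omega_b$,
$$\ln F_{l,j}(t)\ge\frac{U_j(t)^2}{2\omega^2}-o_P(L),$$
uniformly over these cells and over $k<t\le k+Rd$.

Keep only the term $(l,n)$ of $D$. Since $\Pi$ is an orthogonal projection, (B.4) and Lemma A.4(i) give
$$\ln D(m;t)\ge I(t)-\frac{\|\mu^t-\Pi\mu^t\|^2}{2\omega^2}-\Lambda(k,d)-o_P(L),$$
uniformly in $t$. Let $H\to\infty$ and apply Lemma A.4(ii). ∎

*Proof of Corollary 1.* Since $(k-m)/d+m/d\to\infty$, we have $\Lambda\to\infty$. Take $L=\Lambda$. The rescaled departure converges weakly, uniformly on compact intervals, to the constant function $\sqrt2\,\omega B(1)$ under $H_{A,1}$ and to $\sqrt2\,\omega B(r)$ under $H_{A,2}$. So Assumption 3 holds.

For $k<t\le k+Rd$, the Cauchy–Schwarz inequality and Lemma A.1(iii) give
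$$0\le\|s\|_t^2-2\omega^2I(t)=\Big\|M_t^{-1/2}\sum_{j\le t}z_js_j\Big\|^2\le\|s\|_t^2\sum_{j=k+1}^tz_j'M_k^{-1}z_j=O_P(d/k)\|s\|_t^2.$$
Therefore, uniformly on compact intervals,
$$I(k+\lfloor dr\rfloor)/\Lambda\Rightarrow\mathcal I(r),\tag{B.5}$$
where $\mathcal I(r)=rB(1)^2$ under $H_{A,1}$ and $\mathcal I(r)=\int_0^rB^2$ under $H_{A,2}$.

By Theorem 2(ii), $\liminf P(\hat k_m\le k+rd)\ge P(\mathcal I(r)>1+\varepsilon)$ for every $\varepsilon>0$. Let $\varepsilon\to0$. Brownian scaling gives $P(\mathcal I(r)>1)=P(\mathcal T\le r)$. ∎

*Proof of Theorem 3.* We adapt the change of measure of Lai (1998) by conditioning on the departure. Put $\bar\Lambda=\ln(N\ln(K_2/K_1))$. Since $K_1/N\le d(k)\le K_2$, uniformly in $k$,
$$\Lambda(k,d(k))\le\ln(1+N)+\ln\big(1+\ln(K_2/K_1)+\ln N\big)\le(1+o(1))\bar\Lambda.$$
It therefore suffices to treat the event with $I(\tau)\le c\bar\Lambda$, for a fixed $c\in(0,1)$.

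Let $p_k=P_0(k<\tau\le k+Rd(k))$. Because $d(k)\le2(k-m)/N$, a given time $t$ lies in the window of $k$ only if
$$\frac{t-m}{1+2R/N}\le k-m<t-m.$$
The sum of $1/(k-m)$ over such $k$ is at most $2R/N$. The normalising constant of $\nu$ is at least $\ln(K_2/K_1)$. Hence
$$\sum_k\nu(k)p_k\le2Re^{-\bar\Lambda}.\tag{B.6}$$

Fix $k$, and condition on $u$, $s$ and the randomisation. Let $t^*$ be the last $t\le k+Rd(k)$ with $I(t)\le c\bar\Lambda$. It is now non-random, and the event of interest is $\{k<\tau\le t^*\}$. By invariance, we may replace $s_i$ by $s_i-b'z_i$, where $b$ attains the minimum in $I(t^*)$.

The first $t^*$ observations are then a Gaussian shift of their null law. The likelihood ratio $\mathcal L$ has conditional null moments $E\mathcal L^\rho=e^{\rho(\rho-1)I(t^*)}$. Apply Hölder's inequality with $\rho=c^{-1/2}$, and remove the conditioning by Jensen's inequality:
$$P_k(k<\tau\le t^*)\le p_k^{1-\sqrt c}\,e^{\sqrt c(1-\sqrt c)\bar\Lambda}.$$
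By (B.6) and Jensen's inequality, the $\nu$-average is at most $2Re^{-(1-\sqrt c)^2\bar\Lambda}$, which tends to zero. ∎

*Proof of Corollary 2.* Let $T_c=\inf\{t:I(t)>c\Lambda\}$. The limit in (B.5) is a.s. continuous, strictly increasing and unbounded. So $(T_c-k)/d\Rightarrow\mathcal I^{-1}(c)$, jointly for finitely many $c>0$. Combine this with Theorem 2(ii). For small $\eta$ and large $R$, the event
$$\hat k_m\le T_{1+\eta}\le k+Rd,\qquad T_{1-\eta}-k>(1-\varepsilon)(T_{1+\eta}-k)$$
has limiting probability arbitrarily close to one. This holds along every sequence of dates, and hence uniformly on the support of $\nu$.

On this event, $0<\tau-k\le(1-\varepsilon)(\hat k_m-k)$ implies $k<\tau\le k+Rd$ and $I(\tau)\le(1-\eta)\Lambda$. Since $d\asymp d(k)$, we have $\Lambda=\Lambda(k,d(k))+O(1)$, and Theorem 3 applies. ∎

*Proof of Theorem 4.* Fix $H\ge1$, and let $h$ be the power of two in $[Hd,2Hd)$. Take the cell $(a,a+h]$ with $k\le a<k+h$. For large $m$, $a+h\le2k$, and the term of $D$ that starts at this cell has weight at least $k^{-2}$. By Lemma A.3, $Q(a,a+h)\ge3\sqrt{h\ln k}$ then forces $\hat k_m\le a+h$.

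Inequality (B.3) applies because $n(2k)\le k$. Also $g(a,a+h)\le2\psi(k)+\sqrt h$, and the sum of the $w_i$ over the cell is $O_P(\sqrt h)$. Outside an event of vanishing probability, it is therefore enough that
$$\Big|\sum_{i=a+1}^{a+h}\mu_i\Big|\ge8\omega\big(\psi(k)+\sqrt{h\ln k}\big).\tag{B.7}$$

Put $U=h\|\Delta\|\sqrt k$ under $H_{A,1}$ and $U=\sigma h^{3/2}$ under $H_{A,2}$. In both cases,
$$U\ge\sqrt H\max\{\psi(k),\sqrt{h\ln k}\},\qquad\sum_{j\le a+h}|s_j|=O_P(U).$$
Lemma A.1(iii) gives $\mu_i-s_i=O_P(U/k)$ uniformly on the cell. Since $h=o(k)$, the cell sums of $\mu$ and $s$ differ by $o_P(U)$.

Every subsequential limit of $U^{-1}\sum_{i=a+1}^{a+h}s_i$ is centred normal. Under $H_{A,1}$, its variance is at least the smallest eigenvalue of $\Omega_{uu}$. Under $H_{A,2}$, the limit is $\int_r^{r+1}B$ for some $r\in[0,1]$, whose variance is at least $1/3$. So (B.7) fails with limiting probability at most $CH^{-1/2}$. This proves the first claim.

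If $d\to1$ under $H_{A,1}$, take $h=1$ and $a=k$. Then $U/(\psi(k)+\sqrt{\ln k})\to\infty$, and the same argument gives the second claim. ∎

*Proof of Theorem 5.* (i) Assumption 3 holds with $d=k$ and $L=\max\{\Lambda_0(k)+C_m,\,k^2\|\Delta\|^2\}$, since $\Lambda(k,k)\le\Lambda_0(k)+1$. Subtracting $\Delta'z_i$ from $s_i$ does not change $I(t)$. Hence
$$2\omega^2I(t)=\Delta'M_k\Delta-\Delta'M_kM_t^{-1}M_k\Delta\ge2\omega^2I_\infty\Big(1-\sum_{i\le k}z_i'M_t^{-1}z_i\Big).$$
For $t=Rk$, the last sum is at most $R^{-1}t\max_{i\le t}z_i'M_t^{-1}z_i$. By Lemma A.1(iii), $t\max_{i\le t}z_i'M_t^{-1}z_i$ has a limit law that does not depend on $R$. The same lemma shows that $I_\infty/(k^2\|\Delta\|^2)$ is bounded away from zero in probability.

Choose $R$ large and $\eta$ small. Outside an event of arbitrarily small probability, $I(Rk)\ge(1-\varepsilon/8)I_\infty$ and $I_\infty\ge\eta k^2\|\Delta\|^2$. If also $I_\infty\ge(1+\varepsilon)\Lambda_0(k)+C_m$, then $I_\infty\ge\eta L$ and $I_\infty-\Lambda_0(k)\ge\varepsilon I_\infty/2$. Theorem 2(ii), with tolerance $\varepsilon\eta/8$, now gives $\ln D(m;Rk)\ge\varepsilon\eta L/4-1$, which diverges. Thus $\hat k_m\le Rk<T$.

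(ii) We use a mixture argument in the manner of Ingster (1997). Put $\bar\Lambda=\Lambda_0(K)$, and condition on $u$ and the randomisation. By invariance, the departure may be replaced by $-\Delta_k'x_i\mathbf 1(i\le k)$.

Delete its entries with $i\le k/\bar\Lambda$. This changes conditional probabilities by at most $\omega^{-1}\{\sum_{i\le k/\bar\Lambda}(\Delta_k'x_i)^2\}^{1/2}$, whose expectation is $O(\bar\Lambda^{-1/2})$ uniformly in $k$. Let $\mathcal L_k$ be the likelihood ratio of the remaining shift. It suffices to show that
$$E_0\Big|\sum_k\nu(k)\mathbf 1_{G_k}(\mathcal L_k-1)\Big|\to0.\tag{B.8}$$

Let $X_j$ be the part of this sum with $m\bar\Lambda^j\le k<m\bar\Lambda^{j+1}$. The $\nu$-mass of that range is $\nu_j\le Ce^{-\bar\Lambda}\ln\bar\Lambda$. Given $u$, $X_j$ has mean zero and depends only on the $\epsilon_i^+$ with $m\bar\Lambda^{j-1}<i<m\bar\Lambda^{j+1}$. So the $X_j$ of a given parity are conditionally independent.

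Choose $\rho\in(1,2]$ with $\rho(1-\varepsilon)<1$. Minkowski's inequality gives
$$E_0(|X_j|^\rho\mid u)\le(2\nu_j)^\rho e^{\rho(\rho-1)(1-\varepsilon)\bar\Lambda}.$$
For independent centred variables and $1\le\rho\le2$, $E|\sum X_j|^\rho\le2\sum E|X_j|^\rho$ (von Bahr and Esseen, 1965). The $\rho$th absolute moment of the sum over either parity is therefore at most
$$C\big(e^{-(1-\rho(1-\varepsilon))\bar\Lambda}\ln\bar\Lambda\big)^{\rho-1}\to0.$$
This proves (B.8).

(iii) Take $L=\sigma^2d^2$. Then $\Lambda(k,d)\le\Lambda_0(d)+1=o(L)$, and Assumption 3 holds. Since $k/d\to0$,
$$\frac{I(k+d)}L\Rightarrow\frac1{2\omega^2}\min_b\int_0^1(B-b'Z)^2,$$
with $B$ independent of $Z$. The limit is a.s. positive, so Theorem 2(ii) gives $\ln D(m;k+d)\to\infty$ in probability. ∎

*Proof of Theorem 6.* Part (i) has been proved, since every argument above uses the general regressor $z_i$.

For (ii), Lemma A.1 involves only the regressors and remains valid. Summing block by block gives, almost surely,
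$$\Big\|\Upsilon_t^{-1}\sum_{i\le t}\tilde z_i\epsilon_i\Big\|\le(J_t+1)\,\ell_t\max_{n\le t}\Big|\sum_{i\le n}\epsilon_i\Big|\le t^{1/2+o(1)}.$$
Hence $|z_{t+1}'\hat b_t(\epsilon)|\le t^{-1/2+o(1)}$, and under $H_0$ we get $\max_a|S(a,t)|\le t^{1/2+o(1)}$. For all large $m$, every $Q(a,t)$ is therefore zero. Since $\phi(0,v)\le1$, it follows that $D(m;t)\le1<1/\alpha$ for all $t$.

Under the alternatives, the same bound gives $Q(a,b)\ge|\sum_{i=a+1}^b\mu_i|-2g(a,b)$. Use this in place of (B.3), and note that $\psi(2k)\le2\psi(k)$. The proof of Theorem 4 then applies with $\omega$ replaced by one. ∎
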